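# A Short Proof of the Concavity Theorem for Network Design Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ketabi and Salzborn proved that the cost of a network, minimized over the link capacities, is a concave function of the link loads. Their main hypotheses are that the design cost is concave, and that multiplying the load and capacity of each link by a common factor preserves feasibility and does not worsen performance. This note reduces their rescaling argument to a single inequality. Provided the optimal value is finite, the proof needs neither optimal capacities nor any assumption on their support. It also covers road networks with flow-weighted delays, nonseparable concave design costs and scale-invariant constraints that couple the links.

**Key words:** Network design, concave costs, optimal value function, telecommunication, transportation.

## 1. The Network Design Problem

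Let $L$ be the finite set of links of a network. Dividing the traffic of each commodity among its admissible paths produces a *load* $f=(f_e\mid e\in L)$. The possible loads form a convex set $\Omega\subseteq\mathbb R_+^L$, and nothing else about $\Omega$ will be needed. The designer also chooses a *capacity* $c\in\mathbb R_+^L$, subject to $(f,c)\in S$ for a given set $S\subseteq\mathbb R_+^L\times\mathbb R_+^L$, and pays

$$F(f,c)=Y(f)\,G(f,c)+X(c). \tag{1}$$

Here $G:S\to\mathbb R$ measures performance, $Y:\Omega\to\mathbb R$ is its weight, and $X:\mathbb R_+^L\to\mathbb R$ is the design cost. Optimizing the capacities first leaves the problem of minimizing

$$H(f)=\inf\{F(f,c)\mid (f,c)\in S\} \tag{2}$$

over $\Omega$. When $H$ is concave, this is a concave-cost flow problem, for which see [4].

Capacities have long been eliminated in this way, for instance in packet networks [3]. For road networks with linear design costs and no equilibrium constraints, Marcotte [6] reduced the problem to shortest paths, and Gairing, Harks and Klimm [2, Proposition 2.4] extended his result. In that setting each link has a best ratio of load to capacity, independent of the load. Convexity and concavity of optimal value functions in general are studied in [1].

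The Concavity Theorem of Ketabi and Salzborn [5, Theorem 1] requires neither linear design costs nor separability. Theirs is the only earlier proof in this generality that I know, and the idea of rescaling capacities in proportion to the loads is taken from it. The simplification offered here is to regard the rescaled capacity as one affine function of the load, chosen so that it leaves the original design unchanged. This gives a concave upper bound for $H$. Deducing concavity from such bounds is a standard device, the one that shows an infimum of concave functions to be concave. Section 5 compares the two proofs step by step.

## 2. Store-and-forward communication networks

The motivating performance measure is Kleinrock's delay [3],

$$G(f,c)=\sum_{e:\,f_e>0}\frac{f_e}{c_e-f_e}, \tag{3}$$

defined on the set $S_0$ of nonnegative pairs with $f_e<c_e$ whenever $f_e>0$. Multiply $f_e$ and $c_e$ by the same number $\alpha_e\geqslant0$. The pair stays in $S_0$. The term of link $e$ is unchanged if $\alpha_e>0$ and disappears if $\alpha_e=0$, so the delay cannot increase. The theorem uses only this behaviour under scaling.

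## 3. The Concavity Result

### 3.1. ASSUMPTIONS

Write $x*y=(x_ey_e\mid e\in L)$. The following conditions are numbered as in [5].

1. For each $f\in\Omega$, the infimum in (2) is attained at some $c(f)$.
2. The vectors $f$ and $c(f)$ have the same support.
3. $X$ is concave.
4. $G(\alpha*f,\alpha*c)\leqslant G(f,c)$ for all $(f,c)\in S$ and $\alpha\in\mathbb R_+^L$.
5. $Y$ is affine and nonnegative on $\Omega$.
6. $(\alpha*f,\alpha*c)\in S$ for all $(f,c)\in S$ and $\alpha\in\mathbb R_+^L$.

In [5], condition 4 also demands $G\geqslant0$, and $Y$ is called linear, with the constant $Y=1$ allowed. The form (1) of the cost appears there in equation (18).

Condition 1 makes $H$ finite, so the statement below contains the whole Concavity Theorem of [5].

### 3.2. THE CONCAVITY THEOREM

**THEOREM 1.** *If conditions 3–6 hold and $H$ is finite on $\Omega$, then $H$ is concave on $\Omega$.*

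*Proof.* Let $f=\lambda f^1+(1-\lambda)f^2$ with $f^1,f^2\in\Omega$ and $0<\lambda<1$, and take any $c$ with $(f,c)\in S$. Loads are nonnegative, so each $g$ on the segment $[f^1,f^2]$ vanishes wherever $f$ does. Thus the componentwise quotient $g/f$, with $0/0=1$, is a nonnegative affine function of $g$ on this segment. Scaling $(f,c)$ by $g/f$ gives a design with load $g$, so conditions 4–6 yield

$$H(g)\leqslant U(g):=Y(g)\,G(f,c)+X\big((g/f)*c\big). \tag{4}$$

The function $U$ is concave by conditions 3 and 5. Hence

$$\lambda H(f^1)+(1-\lambda)H(f^2)\leqslant U(f)=F(f,c).$$

Take the infimum over $c$. ∎

### 3.3. THE CONCAVITY RESULT FOR COMMUNICATION NETWORKS

Let $X$ be concave and nonnegative, and let $G$ be the delay (3). There are two usual models:

- The delay is priced: $S=S_0$ and $Y$ is a positive constant.
- The delay is limited to some $q>0$: $S=\{(f,c)\in S_0\mid G(f,c)\leqslant q\}$ and $Y=0$.

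In both, conditions 4 and 6 follow from Section 2. Moreover $F\geqslant0$, and $c=tf$ is feasible for large $t$ because $G(f,tf)\leqslant |L|/(t-1)$. So $H$ is finite, and Theorem 1 shows that it is concave. There is no need to check that optimal capacities exist.

## 4. Application of the result to transportation networks

On roads, the delay of each link is weighted by that link's own load, so a single product $YG$ does not suffice. Ketabi and Salzborn apply their theorem one link at a time. For this they assume that the design cost is separable and that no constraint involves two links. Inequality (4) makes both restrictions unnecessary.

**THEOREM 2.** *Replace (1) by the finite sum*

$$F(f,c)=\sum_j Y_j(f)\,G_j(f,c)+X(c).$$

*Suppose that conditions 3 and 6 hold, each $G_j$ satisfies condition 4, and each $Y_j$ satisfies condition 5. If $H$ is finite on $\Omega$, then it is concave on $\Omega$.*

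*Proof.* In the proof of Theorem 1, take $U(g)=\sum_jY_j(g)G_j(f,c)+X((g/f)*c)$. Inequality (4) holds term by term, $U$ is concave, and $U(f)=F(f,c)$. The conclusion follows as before. ∎

For a road network, let $S$ satisfy condition 6 and require $c_e>0$ whenever $f_e>0$. Given delay functions $D_e:(0,\infty)\to[0,\infty)$, put

$$Y_e(f)=f_e,\qquad G_e(f,c)=\begin{cases}D_e(f_e/c_e)&\text{if }f_e>0,\\ 0&\text{if }f_e=0.\end{cases}$$

Scaling either preserves $G_e$ or replaces it by zero, so condition 4 holds. Theorem 2 therefore applies to

$$F(f,c)=\sum_{e:\,f_e>0}f_eD_e(f_e/c_e)+X(c) \tag{5}$$

for every concave $X$ for which $H$ is finite. The constraints may include a limit $\sum_{e\in\mu}G_e(f,c)\leqslant q_\mu$ on the delay along each path $\mu$, since scaling preserves such limits.

### 4.1. AN EXAMPLE

In (5), take $D_e(y)=y$ and the nonseparable design cost $X(c)=2\sqrt{\sum_ec_e}$. Require only that loaded links have positive capacity. Write $T=\sum_ef_e$ and $C=\sum_ec_e$. For $T>0$, the Cauchy–Schwarz and arithmetic–geometric mean inequalities give

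$$F(f,c)\geqslant \frac{T^2}{C}+2\sqrt C\geqslant3T^{2/3},$$

with equality at $c=T^{1/3}f$. For $T=0$, the choice $c=0$ costs nothing. Hence

$$H(f)=3\Big(\sum_ef_e\Big)^{2/3},$$

which is concave, as Theorem 2 asserts. The link-by-link argument does not apply to this model.

## 5. Discussion

The proof in [5] occupies equations (16)–(31) of that paper. Three of its components are no longer needed.

- **Optimal capacities.** That proof selects optimizers at three loads and compares them with rescaled designs. Here one arbitrary feasible capacity suffices, so condition 1 is weakened to finiteness.
- **The repair on unused links.** Its two multiplier vectors vanish on unused links, so their average need not be the all-ones vector. Two identities, (21) and (31), and condition 2 are used to recover the original capacity. Here unused links are left alone and $f/f$ is the all-ones vector. Both identities and condition 2 drop out.
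- **The joint estimate of two designs.** The chain (24)–(30) is replaced by the single bound (4), whose right-hand side is concave by inspection.

What remains is the rescaling itself, and the hypotheses provide nothing better. Take any $f$ with all components positive and any $c\geqslant0$. Let $S=\{(\alpha*f,\alpha*c)\mid\alpha\in\mathbb R_+^L\}$ and let $G$ be constant. Conditions 4 and 6 hold, $(g/f)*c$ is the only feasible capacity for a load $g$, and (4) is an equality.
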